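# Exact Detection Thresholds for Bayesian Multi-task Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $K$ sparse linear regressions on the same $p$ covariates, each of which may be activated in any subset of the data sets. We determine, including the leading constant, how large the coefficients of a covariate shared by $m$ data sets must be for the multi-task spike-and-slab posterior of Li and Zhou (2022) to concentrate on the true model. The upper bound is non-asymptotic and allows any $K$. Apart from column normalization, its only design assumption is a lower bound $\nu$ on sparse eigenvalues. For fixed $K$ and $p^{o(1)}$ activated covariates, the threshold for a squared coefficient is $2\sigma^2\log p/(mn\nu)$, whereas the earlier theorem needs at least $128\sigma^2\log p/(n\nu)$ for every $m$. No choice of the prior weights improves on our threshold. We also find the minimax threshold and attain it by pairwise comparison of models. The two thresholds differ: their largest limiting ratio is $81/64$ for fixed $K$ and $2$ in general.

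## 1 Introduction

When related regressions share some of their covariates, evidence from one data set should make those covariates easier to find in the others. The gain can be described by a sequence of detection thresholds. Given $K$ data sets of size $n$ on $p$ covariates, let $C_{\beta,m}$ be the smallest squared coefficient permitted for a covariate that is activated in exactly $m$ data sets. We ask how small $C_{\beta,1},\dots,C_{\beta,K}$ can be if all $K$ supports are to be recovered without error.

Li and Zhou (2022) introduced a spike-and-slab model for this problem, called muSSVS. They gave a posterior consistency theorem by extending the single-task analysis of Yang, Wainwright and Jordan (2016). Their thresholds decrease in $m$ but never fall below $128\sigma^2\log p/(n\nu)$, where $\sigma^2$ is the error variance and $\nu$ is a sparse eigenvalue bound. The theorem also treats $K$ as fixed, and its thresholds grow with a sparse projection constant whose general bound is proportional to the maximum model size. More recently, Yang, Chen, Yang and You (2026) proved variational selection consistency for a fixed number of populations, with squared signals of larger order than $n^{-1}\log p$.

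More is known on the frequentist side. Common and partially shared supports were studied by Lounici et al. (2011) and Jalali et al. (2010), respectively. For one orthogonal design and $s$ activated covariates, the exact threshold is $2\sigma^2(\sqrt{\log(p-s)}+\sqrt{\log s})^2/n$ (Butucea et al., 2018); Butucea et al. (2023) treat the selection of whole groups. For general fixed designs, Rognon-Vael et al. (2025) analyze $\ell_0$ penalties that vary over known blocks, with a constant at least six times the orthogonal one. The closest result on shared covariates is due to Liu et al. (2025). Under a two-sided restricted isometry condition, they identify the order $\sigma^2\{\bar m^{-1}\log p+\log(sK)\}/n$, together with a condition on group norms. There $\bar m$ is a single sparsity parameter for all groups, and the upper and lower bounds agree up to constants.

We obtain the leading constant for every $m$ simultaneously and for arbitrary $K$. Our first result is a consistency theorem for muSSVS without the sparse projection condition, together with a converse that covers all prior weights. We then show that the best muSSVS posterior can fall short of the minimax threshold. We compute the gap and close it with a different selector.

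Section 2 contains the results on the posterior, and Section 3 those on the minimax threshold. Section 4 discusses limitations. Proofs are given in the appendices.

## 2 Detection Thresholds for Multi-task Spike-and-slab Variable Selection

### 2.1 Model, prior and posterior distributions

Write $[k]=\{1,\dots,k\}$, and let $\|\cdot\|$ be the Euclidean norm. The letter $c$ denotes universal constants. We observe $K$ independent data sets
$$
y^{(k)}=X^{(k)}\beta^{(k)}+e^{(k)},\qquad e^{(k)}\sim\mathcal N_n(0,\sigma^2I),\qquad k\in[K],
\tag{1}
$$
with fixed $n\times p$ design matrices and known $\sigma^2$.

A model is a vector $\gamma=(\gamma_1,\dots,\gamma_p)$, where $\gamma_j\subseteq[K]$ lists the data sets in which covariate $j$ is activated. Let $|\gamma|$ be the number of nonempty $\gamma_j$, and let $S_k(\gamma)=\{j:k\in\gamma_j\}$. Under the muSSVS prior, activated coefficients are independent $\mathcal N(0,\tau)$ variables, the others are zero, and
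$$
\Pi(\gamma)\propto \mathbf 1_{\{|\gamma|\le L\}}\,f(|\gamma|)\prod_{j=1}^p p^{-\omega_{|\gamma_j|}} .
\tag{2}
$$
Here $f>0$ and $\omega_0=0$. We allow $\omega_1,\dots,\omega_K$ to be any real numbers. The posterior given all the data is denoted by $\Pi(\cdot\mid y)$.

The slab also penalizes each activated coefficient. With $\tilde\tau=\tau/\sigma^2$, the total cost of activating one covariate in $m$ data sets is
$$
\Lambda_m=\omega_m\log p+\frac m2\log(1+n\tilde\tau).
$$

### 2.2 Posterior Consistency

Let $\beta^{(k)*}$ be the true coefficients. The target $\gamma^*$ may be any model that satisfies the conditions below, so small nonzero coefficients can be left out of it. Put $m_j=|\gamma_j^*|$ and $S_k^*=S_k(\gamma^*)$.

The conditions involve an integer sparsity bound $s$, an accuracy $\epsilon\in(0,1]$, a confidence parameter $t\ge1$, and a constant $C$ depending only on $\epsilon$. Define
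$$
\delta_1=\log(pK),\qquad \delta_m=\log\{s(K-m+1)\}\quad(2\le m\le K),
$$
$$
\lambda_m=\sum_{i=1}^m\delta_i,\qquad g_{m,d}=\log\Big\{s\binom md\Big\},
$$
with $\lambda_0=0$. For $x,y>0$, let
$$
T(x,y)=\begin{cases}2(\sqrt x+\sqrt y)^2,&x\ge y,\\ 4(x+y),&x<y.\end{cases}
$$

**(1)** For every $k$, the true coefficients satisfy

- (1a) $\|\beta^{(k)*}_{S_k^*}\|^2\le\tau t$;
- (1b) $\|X^{(k)}_{(S_k^*)^c}\beta^{(k)*}_{(S_k^*)^c}\|^2\le\sigma^2t$.

Condition (1a) asks for a sufficiently diffuse slab. Condition (1b) is automatic if $\gamma^*$ is the exact support.

**(2)** For every $k$ and some $\nu\in[e^{-t},1]$, the design satisfies

- (2a) $\|X_j^{(k)}\|^2\le2n$ for all $j$;
- (2b) $\lambda_{\min}\big(n^{-1}X_S^{(k)\top}X_S^{(k)}\big)\ge\nu$ whenever $|S|\le CL$.

We assume no sparse projection, incoherence or upper eigenvalue condition.

**(3)** The prior satisfies

- (3a) $\Lambda_m-\Lambda_{m-1}\ge(1+\epsilon)\delta_m+Ct$ for all $m\in[K]$;
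- (3b) $|\log\{f(i+1)/f(i)\}|\le t$ for $0\le i<L$.

There are at most $e^{\delta_m}$ ways to raise the multiplicity of a covariate of $\gamma^*$ from $m-1$ to $m$. Condition (3a) makes the prior pay for this choice.

**(4)** The sparsity satisfies $\max\{2,|\gamma^*|\}\le s\le\min\{L,p\}$.

**(5)** For every $j$ and every nonempty $D\subseteq\gamma_j^*$, with $m=m_j$ and $d=|D|$,
$$
\frac{n\nu}{\sigma^2}\sum_{k\in D}\big(\beta_j^{(k)*}\big)^2\ge(1+\epsilon)\,T(\Lambda_m-\Lambda_{m-d},\,g_{m,d}).
$$

The first argument of $T$ is the cost saved by dropping covariate $j$ from the data sets in $D$. The second bounds the logarithm of the number of such omissions.

**Theorem 1.** *For every $\epsilon\in(0,1]$ there is a constant $C$ such that the following hold for all $n$, $p$ and $K$.*

*(a) Under Conditions (1) to (5),*
$$
\mathbb P\big\{\Pi(\gamma^*\mid y)\ge1-e^{-t}\big\}\ge1-ce^{-t}.
\tag{3}
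$$

*(b) If (2b) is assumed only for $|S|\le L+s$, then (3) remains true when the factor $1+\epsilon$ in Condition (5) is replaced by $C$.*

*Proof.* See Appendix A. ∎

The smallest costs permitted by (3a) lead to the threshold
$$
\rho_m=\max\Big\{T\big(\log\{s(K-m+1)\},\,\log(sm)\big),\ \frac2m\big(\sqrt{\lambda_m}+\sqrt{\log s}\big)^2\Big\}.
\tag{4}
$$

**Corollary 1.** *Assume Conditions (1), (2) and (4). Take $f\equiv1$ and choose $\omega$ so that $\Lambda_m=(1+\epsilon)\lambda_m+Ctm$. Then (3) holds if $(\beta_j^{(k)*})^2\ge C_{\beta,m_j}$ whenever $k\in\gamma_j^*$, where*
$$
C_{\beta,m}=\frac{\sigma^2}{n\nu}\big\{(1+\epsilon)^2\rho_m+8Ct\big\}.
$$

*Proof.* See Appendix A.3. ∎

We have $\rho_m\asymp m^{-1}\log p+\log(sK)$ and $\rho_m\ge2\log(sK)$. Thus $t\to\infty$ with $t=o(\min_m\rho_m)$ gives consistency and makes the term $8Ct$ negligible. If $K$ is fixed and $s=p^{o(1)}$, then $\rho_m\sim2m^{-1}\log p$. In that case a covariate shared by $m$ data sets is detected as if the sample size were $mn$.

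*Remark 1.* Let $K$ be fixed and let $t$ be a large multiple of $\log p$. If the increments $\Lambda_m-\Lambda_{m-1}$ are sufficiently large multiples of $\log p$, part (b) gives the polynomial error rates of Li and Zhou (2022). The thresholds are then of order $\sigma^2\log p/(n\nu)$, and no sparse projection constant appears.

*Remark 2.* Part (b) differs from their hypotheses in two respects where some change is needed. First, they bound $\omega_m/m$ from below, while we bound the increments. Their conditions permit $K=2$ with $\omega_1$ much larger than $\omega_2$. Activating a private covariate in the second data set then has posterior odds at least $p^{\omega_1-\omega_2}(1+n\tilde\tau)^{-1/2}$, which can diverge. Second, an eigenvalue bound of order $L$ alone does not ensure identifiability. For $K=L=1$ it permits a duplicate of the true covariate.

### 2.3 Sharpness of the Threshold

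For the lower bounds, consider a sequence of problems with $s\to\infty$, $2s\le p$ and $s\le L$. Both $K$ and $m\in[K]$ may vary arbitrarily along the sequence. Fix $\nu\in(0,1]$, put $\Sigma=\nu I+(1-\nu)\mathbf 1\mathbf 1^\top$, and suppose that, for some $\mu\to0$,
$$
(1-\mu)\Sigma_{SS}\preceq n^{-1}X_S^{(k)\top}X_S^{(k)}\preceq(1+\mu)\Sigma_{SS}
\qquad\text{for all }k\text{ and }|S|\le s.
\tag{5}
$$

Such designs exist with $p\gg n$. Let the rows be independent $\mathcal N(0,\Sigma)$ vectors, with $L\log p+\log K=o(n)$. Gaussian singular value bounds and a union bound give (5) for all $|S|\le CL$, with probability tending to one. Conditions (2a) and (2b) then hold with $(1-\mu)\nu$ in place of $\nu$.

Given positive thresholds $C_{\beta,1},\dots,C_{\beta,K}$ with maximum $\bar C_\beta$, let $\Theta$ be the set of coefficient arrays whose exact support $\gamma^*$ satisfies $|\gamma^*|\le s$ and
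$$
C_{\beta,m_j}\le(\beta_j^{(k)*})^2\le4\bar C_\beta\qquad(k\in\gamma_j^*).
$$

**Theorem 2.** *Assume (5) and fix $\epsilon\in(0,1)$. Suppose that $C_{\beta,m}=(1-\epsilon)\sigma^2\rho_m/(n\nu)$ and $s\bar C_\beta=o\{\tau\log(sK)\}$. Then, for every sequence of real weights $\omega$ and positive functions $f$,*
$$
\inf_{\beta^*\in\Theta}\mathbb P\big\{\Pi(\gamma^*\mid y)>1/2\big\}\to0 .
$$

*Proof.* See Appendix B. ∎

The assumption on $\tau$ ensures that (1a) holds throughout $\Theta$ with $t=o\{\log(sK)\}$. The other $K-1$ thresholds are arbitrary. Hence $\rho_m$ cannot be lowered even by accepting worse thresholds at all other multiplicities.

## 3 The Minimax Threshold

### 3.1 Selection by Pairwise Comparison

A prior must charge the same amount for activating a covariate in two data sets at once as for activating it in one and then in the other. Guarding against false positives requires about $\log p$ along the first route and $\log p+\log s$ along the second. We avoid the extra charge by letting the penalty depend on the pair of models being compared. Selection by pairwise tests follows the approach of Le Cam and Birgé; see Birgé (2006).

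Let $Q(\gamma)$ be the least squares residual sum of squares of $\gamma$, summed over the data sets and divided by $\sigma^2$. Put $q_j(\gamma)=p$ if $\gamma_j=\emptyset$, and $q_j(\gamma)=\max\{2,|\gamma|\}$ otherwise. For a constant $C_1$, define
$$
\operatorname{pen}(\gamma'\mid\gamma)=\sum_{j:\,\gamma_j'\not\subseteq\gamma_j}\left[(1+\epsilon)\log\left\{q_j(\gamma)\binom{K-|\gamma_j|}{|\gamma_j'\setminus\gamma_j|}\right\}+C_1t\,|\gamma_j'\setminus\gamma_j|\right].
$$
Say that $\gamma$ *defeats* $\gamma'$ if
$$
\tfrac12Q(\gamma)+\operatorname{pen}(\gamma\mid\gamma')<\tfrac12Q(\gamma')+\operatorname{pen}(\gamma'\mid\gamma).
$$
Among models with $|\gamma|\le L$, at most one defeats all the others. Let $\hat\gamma$ be that model, or the empty model if there is none. This selector uses neither $s$ nor $\nu$. Its threshold is
$$
\rho_m^*=2\max\left\{\Big(\sqrt{\log\{s(K-m+1)\}}+\sqrt{\log(sm)}\Big)^2,\ \frac1m\Big(\sqrt{\log\{p\tbinom Km\}}+\sqrt{\log s}\Big)^2\right\}.
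\tag{6}
$$

**Theorem 3.** *For every $\epsilon\in(0,1]$ there are constants $C_1$ and $C$ with the following property. Suppose that Conditions (1b), (2b) and (4) hold, and that*
$$
(\beta_j^{(k)*})^2\ge\frac{\sigma^2}{n\nu}\big\{(1+\epsilon)^3\rho^*_{m_j}+Ct\big\}\qquad(k\in\gamma_j^*).
$$
*Then $\mathbb P(\hat\gamma=\gamma^*)\ge1-ce^{-t}$.*

**Theorem 4.** *In the setting of Section 2.3, assume (5), fix $\epsilon\in(0,1)$, and suppose that $C_{\beta,m}\le(1-\epsilon)\sigma^2\rho_m^*/(n\nu)$. Suppose also that one of the following holds:*

*(i) $\log m=o\{\log(sK)\}$;*

*(ii) $C_{\beta,m'}\le(1-\epsilon)\sigma^2\rho_m^*/(n\nu)$ for some $m'\in[K]$ with $|m'-m|=1$.*

*Then every sequence of estimators $\tilde\gamma$ satisfies $\inf_{\beta^*\in\Theta}\mathbb P(\tilde\gamma=\gamma^*)\to0$.*

*Proof.* See Appendices C.1 and C.2. ∎

Case (i) covers all $m$ when $K$ is fixed. Case (ii) is automatic for $m<K$ when the thresholds are nonincreasing, as they are in Li and Zhou (2022).

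### 3.2 Comparison of the Two Thresholds

**Proposition 1.** *We always have $\rho_m^*\le\rho_m\le2\rho_m^*$. If $\log K=o(\log s)$, then $\rho_m\le\{81/64+o(1)\}\rho_m^*$. Neither $2$ nor $81/64$ can be reduced.*

*Proof.* See Appendix C.3. ∎

For fixed $K$ and $s\sim p^\vartheta$ with $0<\vartheta<1$, the formulas become
$$
\begin{aligned}
\frac{\rho_m}{2\log p}&\to\max\left\{4\vartheta,\ \frac{(\sqrt{1+(m-1)\vartheta}+\sqrt\vartheta)^2}{m}\right\},\\
\frac{\rho_m^*}{2\log p}&\to\max\left\{4\vartheta,\ \frac{(1+\sqrt\vartheta)^2}{m}\right\}.
\end{aligned}
\tag{7}
$$
In each maximum, the second term is the price of finding the covariate. The first is the price of deciding which data sets it belongs to, and sharing does not reduce it. In this regime the best posterior is minimax exactly when $m=1$ or the first limit equals $4\vartheta$.

## 4 Concluding Remarks

The muSSVS posterior attains the optimal order of signal strength at every multiplicity, and its best constant is given by (4). The minimax constant is given by (6).

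The sharp upper bounds require an eigenvalue condition of order $CL$, and our $C$ grows rapidly as $\epsilon\to0$. The optimal prior uses the sparsity bound $s$, although the pairwise selector does not. Our proofs rely on Gaussian errors with known variance. Finally, both the exact posterior and the pairwise selector involve all candidate models. We make no claim about variational approximations or polynomial-time algorithms.

# Appendices

## A Proof of Posterior Consistency

Divide the responses by $\sigma$ and the designs by $\sqrt{n\nu}$, and stack the data sets. Then
$$
y=X\theta+b+\xi,\qquad \xi\sim\mathcal N_{nK}(0,I),
$$
where $X$ is block diagonal with columns indexed by $[p]\times[K]$. Here $\theta_{jk}=\sqrt{n\nu}\,\beta_j^{(k)*}/\sigma$ for $k\in\gamma_j^*$, and $\theta_{jk}=0$ otherwise. By (1b), each block of $b$ has squared norm at most $t$.

We identify a model with the set of pairs $\{(j,k):k\in\gamma_j\}$ and use the following notation.

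| Notation | Definition |
|---|---|
| $\#U$, $U_j$ | number of pairs in $U$, and $\{k:(j,k)\in U\}$ |
| width of $U$ | largest number of pairs of $U$ in one data set |
| $P_U$ | projection onto the span of $X_U$ |
| $A$ | added pairs: a set disjoint from $\gamma^*$, of width at most $L$ |
| $M$ | missed pairs: a subset of $\gamma^*$ |
| $\gamma(A,M)$, $N$ | $(\gamma^*\cup A)\setminus M$, and $\#A+\#M$ |
| $H(A)$ | $\sum_{j:A_j\ne\emptyset}\log\{q_j\binom{K-m_j}{\lvert A_j\rvert}\}$, with $q_j=p$ if $m_j=0$ and $q_j=s$ otherwise |
| $G(M)$ | $\sum_{j:M_j\ne\emptyset}g_{m_j,\lvert M_j\rvert}$ |

Condition (2b) says that $\|Xv\|\ge\|v\|$ whenever the support of $v$ has width at most $CL$.

For $r\in[1,\infty]$, define
$$
T_r(x,y)=\min_{0<\alpha\le r}2(1+\alpha)(x+y/\alpha).
$$
The minimizer is $\min\{r,\sqrt{y/x}\}$, so $T_1=T$ and $T_\infty=2(\sqrt x+\sqrt y)^2$. Each $T_r$ is increasing and homogeneous of degree one. For finite $r$,
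$$
\begin{gathered}
2(x+y)\le T_\infty\le T_r\le4(x+y),\qquad T_r\le(1+1/r)T_\infty,\\
T_r(x+x',y)\le T_r(x,y)+2(1+r)x'.
\end{gathered}
\tag{A.1}
$$
For the second assertion, note that $r<\sqrt{y/x}$ gives $T_r=2(1+1/r)(rx+y)$ and $rx\le\sqrt{xy}$.

### A.1 Posterior Calculation

Let $\bar\tau=n\nu\tilde\tau$ be the slab variance on the new scale. Up to a constant, the log marginal likelihood of a support $S$ in data set $k$ is
$$
-\tfrac12\log\det\big(I+\bar\tau X_S^{(k)\top}X_S^{(k)}\big)-\tfrac12R_k(S),
$$
where
$$
R_k(S)=\min_v\big\{\|y^{(k)}-X_S^{(k)}v\|^2+\|v\|^2/\bar\tau\big\}.
$$
If $\hat\theta_S^{(k)}$ is the least squares estimator and $Q_k(S)$ its residual sum of squares, then
$$
Q_k(S)\le R_k(S)\le Q_k(S)+\|\hat\theta_S^{(k)}\|^2/\bar\tau .
\tag{A.2}
$$

Adding one column multiplies the determinant by a Schur complement. By Condition (2), this factor lies between $\nu(1+n\tilde\tau)$ and $2(1+n\tilde\tau)$. Compare both $\gamma=\gamma(A,M)$ and $\gamma^*$ with their intersection, and use $\nu\ge e^{-t}$ and (3b). For $|\gamma|\le L$ we obtain
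$$
\begin{aligned}
\log\frac{\Pi(\gamma\mid y)}{\Pi(\gamma^*\mid y)}\le{}&\frac{Q(\gamma^*)-Q(\gamma)}2-\sum_j(\Lambda_{|\gamma_j|}-\Lambda_{m_j})\\
&+\frac32tN+\sum_{k:\,S_k(\gamma)\ne S_k^*}\frac{\|\hat\theta_{S_k^*}^{(k)}\|^2}{2\bar\tau}.
\end{aligned}
\tag{A.3}
$$

### A.2 Preliminary Lemmas

The first lemma is a Kraft inequality of the kind used by Barron et al. (1999).

**Lemma 1.** *For $t\ge1$,*
$$
\sum_Ae^{-H(A)-t\#A}\le\exp(4e^{-t}),\qquad \sum_Me^{-G(M)-t\#M}\le\exp(2e^{-t}).
$$

*Proof.* Since $\sum_{d\ge1}e^{-td}\le2e^{-t}$, summing separately over each covariate bounds the first sum by $\prod_j(1+2e^{-t}/q_j)$. We have $\sum_j1/q_j\le2$. In the same way, the second sum is at most $(1+2e^{-t}/s)^s$. ∎

Let $u$ be supported on $\gamma^*$, and let $U\supseteq\gamma^*$ have a width for which the eigenvalue bound holds. Define
$$
w(u,U)=X_U(X_U^\top X_U)^{-1}u_U .
$$
This vector is linear in $u$ and vanishes in each data set in which $u$ vanishes. It also satisfies
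$$
X_U^\top w(u,U)=u_U,\qquad \|w(u,U)\|\le\|u\|,\qquad P_U\,w(u,U')=w(u,U)\ \text{ for }U\subseteq U'.
\tag{A.4}
$$

The next lemma approximates such vectors by ones that do not depend on $A$. They play the role of the score vectors of Zhang and Zhang (2014). The proof is an energy increment argument, as in Frieze and Kannan (1999).

**Lemma 2.** *Let $I,J$ be positive integers, and suppose that the eigenvalue bound holds up to width $2L(J+1)^I$. To every $u$ supported on $\gamma^*$ one can attach vectors $w_0(u),\dots,w_{I-1}(u)$, of norm at most $\|u\|$, with the following property.*

*Suppose $u=u_1+\dots+u_J$, where the $u_l$ have disjoint supports in $\gamma^*$. Then there is $i<I$ such that, for every $A$, some $U'\supseteq\gamma^*\cup A$ of width at most $2L(J+1)^I$ satisfies*
$$
\Big\|w(u,U')-\sum_lw_i(u_l)\Big\|\le\sqrt{J/I}\,\|u\|.
$$

*Proof.* For $0\le i\le I$, maximize $\|w(u,U)\|^2$ over sets $U\supseteq\gamma^*$ such that $U\setminus\gamma^*$ has width at most $L(J+1)^i$. Denote the maximum by $V_i(u)$, fix a maximizer $U_i(u)$, and put $w_i(u)=w(u,U_i(u))$.

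Since $0\le V_0(u_l)\le\dots\le V_I(u_l)\le\|u_l\|^2$, some $i<I$ satisfies
$$
\sum_l\{V_{i+1}(u_l)-V_i(u_l)\}\le\|u\|^2/I.
$$
Take $U'=A\cup\bigcup_lU_i(u_l)$. The width of $U'\setminus\gamma^*$ is at most $L+JL(J+1)^i\le L(J+1)^{i+1}$. By the projection property in (A.4),
$$
\|w(u_l,U')-w_i(u_l)\|^2=\|w(u_l,U')\|^2-V_i(u_l)\le V_{i+1}(u_l)-V_i(u_l).
$$
Linearity and the Cauchy–Schwarz inequality finish the proof. ∎

Both upper bounds follow from the next lemma. Given positive numbers $\kappa_{m,d}$, write $\kappa(M)=\sum_{j:M_j\ne\emptyset}\kappa_{m_j,|M_j|}$.

**Lemma 3.** *For $\epsilon\in(0,1]$ and $1\le r<\infty$ there is a constant $C_0=C_0(\epsilon,r)$ with the following property. Assume (1b), (4), and (2b) for $|S|\le C_0L$. Suppose that*
$$
\|\theta_{j,D}\|^2\ge(1+\epsilon)\,T_r(\kappa_{m_j,|D|},\,g_{m_j,|D|})\qquad\text{for all }j\text{ and }\emptyset\ne D\subseteq\gamma_j^*.
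\tag{A.5}
$$
*Define*
$$
W(A,M)=\exp\Big\{\frac{Q(\gamma^*)-Q(\gamma(A,M))}2+\kappa(M)-(1+\epsilon)H(A)-C_0tN\Big\}.
$$
*Then, with probability at least $1-ce^{-t}$,*
$$
\sum_{(A,M)\ne(\emptyset,\emptyset)}W(A,M)^r\le e^{-t}.
$$
*The same holds under (2b) for $|S|\le L+s$ if the factor $1+\epsilon$ in (A.5) is replaced by $C_0$.*

*Proof.* Set
$$
\eta=\frac{\epsilon}{12(1+r)},\qquad J=\lceil r/\eta\rceil,\qquad I=\lceil J/\eta^2\rceil .
$$
We require $C_0\ge\max\{2(J+1)^I,8/\eta\}$. Constants denoted by $C'$ depend only on $\epsilon$ and $r$, and not on $C_0$.

*Step 1: a deterministic inequality.* Fix $(A,M)$, and write $\gamma=\gamma(A,M)$ and $U=\gamma^*\cup A$. Let $u$ be supported on $M$, and let $w=w(u,U')$ for some $U'\supseteq U$. Both will be chosen as nonrandom functions of $(A,M)$.

Let $P^\circ$ be the projection onto the orthogonal complement of $\operatorname{span}(X_{\gamma^*})$ within $\operatorname{span}(X_U,w)$. Put $\chi(A,M)=\|P^\circ\xi\|^2$.

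Since $u$ vanishes on $\gamma$, (A.4) gives $w\perp X_\gamma$. The squared length of the projection of $y$ onto $w$ is at least $2\langle w,y\rangle-\|w\|^2$. Hence
$$
\|P_\gamma y\|^2+2\langle w,y\rangle-\|w\|^2\le\|P_{\gamma^*}y\|^2+\|P^\circ(b+\xi)\|^2 .
$$
The vector $w$ and the range of $P^\circ$ are supported on the at most $N$ data sets touched by $A\cup M$. Thus $|\langle w,b\rangle|\le\|u\|\sqrt{tN}$ and $\|P^\circ b\|^2\le tN$. As $\langle w,X\theta\rangle=\langle u,\theta\rangle$, we get
$$
\begin{aligned}
\frac{Q(\gamma^*)-Q(\gamma)}2\le{}&-\langle u,\theta\rangle+\frac{\|u\|^2}2-\langle w,\xi\rangle+\|u\|\sqrt{tN}\\
&+\frac{1+\eta}2\chi(A,M)+\frac{tN}\eta .
\end{aligned}
\tag{A.6}
$$

*Step 2: the missed pairs.* We construct positive random variables $Y(M)$ such that, with probability at least $1-ce^{-t}$, we have $\sum_MY(M)^r\le eI$ and, for all $(A,M)$,
$$
\frac{Q(\gamma^*)-Q(\gamma)}2+\kappa(M)\le\log Y(M)+\frac{1+\eta}2\chi(A,M)+\eta H(A)+C'tN.
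\tag{A.7}
$$
The construction uses fractional moments, following Gallager (1965), with different exponents for different covariates.

Let $\alpha_l=lr/J$ for $l\in[J]$. For $(j,D)$ as in (A.5), abbreviate $a=\|\theta_{j,D}\|$, $\kappa=\kappa_{m_j,|D|}$ and $g=g_{m_j,|D|}$. Let $\alpha^*$ attain $T_r(\kappa,g)$. The *type* of $(j,D)$ is the smallest $l$ with $\alpha_l\ge\alpha^*$. Since $\alpha_l\le\alpha^*+\eta$ and $a^2-T_r(\kappa,g)\ge\epsilon a^2/2$,
$$
\frac{a^2}{2(1+\alpha_l)}-\kappa-\frac g{\alpha_l}\ge\frac{a^2-T_r(\kappa,g)}{2(1+\alpha^*)}-\frac{\eta a^2}2\ge2\eta a^2 .
\tag{A.8}
$$

Split $M$ into $M^1,\dots,M^J$ according to the type of $(j,M_j)$. Put $u_l=\theta_{M^l}/(1+\alpha_l)$ and $u=\sum_lu_l$. Take $i=i(M)$ and $U'$ from Lemma 2. Then
$$
w=\sum_lw_i(u_l)+z,\qquad \|z\|\le\eta\|u\|\le\eta\|\theta_M\|.
$$
By the Gaussian tail bound and Lemma 1, with probability at least $1-ce^{-t}$,
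$$
-\langle z,\xi\rangle\le\|z\|\sqrt{2\{H(A)+G(M)+tN\}}\qquad\text{for all }(A,M).
\tag{A.9}
$$
Inequalities (A.1) and (A.5) give $G(M)\le\|\theta_M\|^2/2$. On the event (A.9), therefore,
$$
-\langle z,\xi\rangle+\|u\|\sqrt{tN}\le2\eta\|\theta_M\|^2+\eta H(A)+C'tN.
\tag{A.10}
$$

Call a nonempty $M$ *pure of type $l$* if $M=M^l$. For such a set and each $i<I$, define
$$
Y_i(M)=\exp\Big\{-\langle w_i(u_l),\xi\rangle-\frac{\alpha_l\|u_l\|^2}2-\frac{G(M)+(t+\log I)\#M}{\alpha_l}\Big\}.
$$
Since $\|w_i(u_l)\|\le\|u_l\|$, we have $\mathbb E\,Y_i(M)^{\alpha_l}\le I^{-1}e^{-G(M)-t\#M}$. By Markov's inequality and Lemma 1, with probability at least $1-ce^{-t}$,
$$
\sum_{i<I}\ \sum_{l\in[J]}\ \sum_{M\text{ pure of type }l}Y_i(M)^{\alpha_l}\le1 .
$$
On this event every $Y_i(M)$ is at most one, so the inequality remains true with exponent $r$.

For general $M$, set $Y(M)=\prod_lY_{i(M)}(M^l)$, where $Y_i(\emptyset)=1$. Then
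$$
\sum_MY(M)^r\le\sum_{i<I}\prod_l\Big(1+\sum_{M\text{ pure of type }l}Y_i(M)^r\Big)\le eI .
$$
Now substitute (A.10) and the definition of $Y_i$ into (A.6), and add $\kappa(M)$. Apart from the terms displayed on the right of (A.7), each $(j,M_j)$ of type $l$ contributes
$$
-\frac{a^2}{1+\alpha_l}+\frac{(1+\alpha_l)a^2}{2(1+\alpha_l)^2}+\frac g{\alpha_l}+\kappa+2\eta a^2 .
$$
This is nonpositive by (A.8), which proves (A.7).

For the last assertion of the lemma, take instead $u=\eta\theta_M/4$ and $U'=U$, and use (A.9) with $z=w$. This gives
$$
-\langle w,\xi\rangle+\|u\|\sqrt{tN}\le\frac\eta{16}\|\theta_M\|^2+\eta\{H(A)+G(M)\}+2tN .
$$
The multiples of $\|\theta_M\|^2$ in (A.6) then total at most $-\eta\|\theta_M\|^2/8$. Since $C_0\ge8/\eta$, this is at most $-2\{\kappa(M)+G(M)\}$. Hence (A.7) holds with $Y(M)=e^{-G(M)-t\#M}$, and Lemma 1 gives $\sum_MY(M)^r\le e$.

*Step 3: the added pairs.* Fix $A$, and let $M$ range over the sets with $(A,M)\ne(\emptyset,\emptyset)$. If there are none, omit this $A$. Define
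$$
Z_A=\sum_MW(A,M)^r,\qquad \pi_A(M)=\frac{W(A,M)^r}{Z_A},\qquad \bar\chi_A=\sum_M\pi_A(M)\chi(A,M).
$$
Every model $\gamma(A,M)$ is contained in $U=\gamma^*\cup A$. The weights $\pi_A(M)$ therefore depend on the noise only through $P_U\xi$. Moreover,
$$
\chi(A,M)=\|(P_U-P_{\gamma^*})\xi\|^2+\langle v_{A,M},\xi\rangle^2,
$$
where $v_{A,M}$ is nonrandom, is orthogonal to $X_U$, and has norm zero or one. The first term is $\chi^2_{\#A}$, and the second is independent of $P_U\xi$. Jensen's inequality, followed by conditioning on $P_U\xi$, gives
$$
\mathbb E\exp\Big\{\frac{\bar\chi_A}{2(1+\eta)}\Big\}\le\mathbb E\sum_M\pi_A(M)\exp\Big\{\frac{\chi(A,M)}{2(1+\eta)}\Big\}\le(1+1/\eta)^{(\#A+1)/2}.
$$
The choice of $M$ thus costs one degree of freedom, and no union bound over $M$ is needed.

Put
$$
F_A=\exp\Big[\frac{\bar\chi_A}{2(1+\eta)}-H(A)-(\#A+1)\big\{t+\tfrac12\log(1+1/\eta)\big\}\Big].
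$$
By Lemma 1, $\sum_AF_A\le1$ with probability at least $1-ce^{-t}$.

We have $(1+\eta)^2\le1+\epsilon-\eta$ and $N\ge(\#A+1)/2$. For $C_0\ge C'$, inequality (A.7) therefore implies
$$
W(A,M)^re^{-r(1+\eta)\chi(A,M)/2}\le Y(M)^r\exp\big\{-r(1+\eta)^2H(A)-r(C_0-C')t(\#A+1)/2\big\}.
$$
Sum over $M$. By Jensen's inequality, the left side sums to at least $Z_Ae^{-r(1+\eta)\bar\chi_A/2}$. For $C_0$ sufficiently large, it follows that
$$
Z_A\le e^{-t}F_A^{\,r(1+\eta)^2}\le e^{-t}F_A .
$$
Summing over $A$ completes the proof. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Let $C_0=C_0(\epsilon/3,1)$ and $C=3(C_0+6)/\epsilon$.

We first bound the last sum in (A.3). Conditions (3a) and (5) give $\theta_{jk}^2\ge2\{t+\log(sm_j)\}$ on $\gamma^*$. Each coordinate of $(X_{\gamma^*}^\top X_{\gamma^*})^{-1}X_{\gamma^*}^\top\xi$ has variance at most one. With probability at least $1-2e^{-t}$, all these coordinates are thus bounded in absolute value by the corresponding $|\theta_{jk}|$.

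If $S_k^*\ne\emptyset$, the contribution of $b$ to $\hat\theta^{(k)}_{S_k^*}$ has norm at most $\sqrt t\le\|\theta^{(k)}\|$. Hence (1a) gives
$$
\|\hat\theta_{S_k^*}^{(k)}\|^2/\bar\tau\le9\|\theta^{(k)}\|^2/\bar\tau\le9t .
$$
The last two terms in (A.3) together are therefore at most $6tN$.

Next fix $j$, and write $m=m_j$, $d=|M_j|$ and $a=|A_j|$. The sequence $\delta_i$ is nonincreasing, so (3a) gives
$$
\Lambda_{m-d+a}-\Lambda_{m-d}\ge(1+\epsilon)\sum_{i=m+1}^{m+a}\delta_i+Cta .
$$
For $a\ge1$, the sum on the right is at least $\log\{q_j\binom{K-m}a\}$. Consequently,
$$
\sum_j(\Lambda_{|\gamma_j|}-\Lambda_{m_j})\ge(1+\epsilon)H(A)+Ct\#A-\sum_j(\Lambda_{m_j}-\Lambda_{m_j-|M_j|}).
$$

Apply Lemma 3 with $r=1$, accuracy $\epsilon/3$, and $\kappa_{m,d}=(1+\epsilon/3)(\Lambda_m-\Lambda_{m-d})$. Its signal condition follows from Condition (5), since $(1+\epsilon/3)^2\le1+\epsilon$ in part (a) and $(1+\epsilon/3)C_0\le C$ in part (b). By (3a),
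$$
\kappa_{m,d}\ge\Lambda_m-\Lambda_{m-d}+(C_0+6)td .
$$
Combining these bounds with (A.3) gives $\Pi(\gamma\mid y)/\Pi(\gamma^*\mid y)\le W(A,M)$. The posterior odds of all wrong models thus sum to at most $e^{-t}$, which proves (3). ∎

*Proof of Corollary 1.* We claim that
$$
T(\lambda_m-\lambda_{m-d},\,g_{m,d})\le d\rho_m\qquad(1\le d\le m).
$$
For $d=m$, this follows from (4) and $\lambda_m\ge\log s$. For $d<m$, put $v=d^{-1}\log d!$. Then
$$
\frac{\lambda_m-\lambda_{m-d}}d\le\delta_m+v,\qquad \frac{g_{m,d}}d\le\log(sm)-v .
$$
Since $v-v/\alpha\le0$ for $\alpha\le1$, the variational formula for $T$ bounds the left side of the claim by $d\,T(\delta_m,\log(sm))\le d\rho_m$.

By (A.1), the chosen prior satisfies $T(\Lambda_m-\Lambda_{m-d},g_{m,d})\le d\{(1+\epsilon)\rho_m+4Ct\}$. Condition (5) follows. ∎

## B Proof of the Posterior Lower Bound

We keep the scaling of Appendix A, now with $b=0$. Put
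$$
\ell=\log(sK),\qquad a_i^2=n\nu C_{\beta,i}/\sigma^2,\qquad \bar a=\max_ia_i .
$$
By (5), the Gram matrix of at most $s$ columns in one data set is within factors $1\pm\mu$ of the corresponding submatrix of
$$
\Gamma=I+\psi\mathbf 1\mathbf 1^\top,\qquad \psi=(1-\nu)/\nu .
$$
Relative bounds of this kind pass to inverses and Schur complements. Fix a set $B$ of $s_0=\lfloor s/2\rfloor$ covariates, which will be activated in every data set.

### B.1 Gaussian Maxima

We use two standard facts about finite centered Gaussian families. First, the variance of the maximum is at most the largest variance. Second, by the Sudakov–Fernique inequality, if every increment of one family has at least the variance of the corresponding increment of another, then its expected maximum is at least as large.

**Lemma 4.** *For independent standard normal variables $Z_{jk}$, with $j\in[q]$ and $k\in[K]$,*
$$
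\mathbb E\max_{j,\ |D|=m}\ \sum_{k\in D}Z_{jk}\ge\sqrt{2m\log\{q\tbinom Km\}}-cm .
$$

*Proof.* Let $h=\lfloor K/m\rfloor$ and $x=m^{-1}\log q$. Since $\binom Km\le(2eh)^m$, it suffices to prove the lower bound $m\{\sqrt{2(x+\log h)}-c\}$. Form $m$ disjoint blocks of $h$ indices in $[K]$.

If $x\le2$, use a single $j$ and take the largest entry of each block. The classical bound $\mathbb E\max_{k\le h}Z_{1k}\ge\sqrt{2\log h}-c$ gives the result.

If $x>2$, choose $z>0$ with $h\,\mathbb P(Z_{11}>z)=2e^{-x}$. The tail probability is at least the normal density at $z+1$, so $z\ge\sqrt{2(x+\log h)}-c$. For a given $j$, each block contains an entry above $z$ with probability at least $1-\exp(-2e^{-x})\ge e^{-x}$. All $m$ blocks do so with probability at least $1/q$. The overall maximum therefore exceeds $mz$ with probability at least $1/2$. Its variance is at most $m$, so its mean is at least $mz-\sqrt{2m}$. ∎

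### B.2 Proof of Theorem 2

Suppose that, along a subsequence, the infimum in the theorem is bounded away from zero. All $o(\cdot)$ terms below are uniform in $i\le m$.

*The test signals.* Choose $s_1=\lfloor s/\log s\rfloor$ test covariates outside $B$, and put $s'=s_0+s_1$. For $1\le i\le m$, let $\theta[i]$ equal $\bar a$ on $B\times[K]$, equal $a_i$ on the test covariates in data sets $1,\dots,i$, and vanish elsewhere. Let $\theta[0]$ have $s'-1$ covariates, including $B$, equal to $\bar a$ in all data sets. All these signals correspond to members of $\Theta$.

We only compare models of sizes $s'-1$ and $s'$. We can therefore absorb $f$ by subtracting $\log\{f(s')/f(s'-1)\}$ from $\Lambda_1,\dots,\Lambda_K$.

Let $\hat\theta$ be the least squares estimator on the true support. With probability $1-o(1)$, every entry of $\hat\theta-\theta$ is at most $2\sqrt\ell$ in absolute value. Since $\bar a^2\ge2(1-\epsilon)\ell$, the assumption on $\tau$ gives $\bar\tau\to\infty$ and
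$$
\max_k\|\hat\theta^{(k)}\|^2=O(s\bar a^2)=o(\bar\tau\ell).
$$
For a support $S$ of size at most $s$ that contains, or is contained in, $S_k^*$, condition (5) gives
$$
\|\hat\theta_S^{(k)}-\hat\theta^{(k)}\|^2\le2\,|Q_k(S)-Q_k(S_k^*)|.
$$

Let $\gamma$ differ from $\gamma^*$ by adding, or by deleting, $d$ pairs of a single covariate $j$. Write $\Delta=Q(\gamma^*)-Q(\gamma)$. By (A.2) and the determinant bound in Appendix A.1, with $\nu$ fixed,
$$
\log\frac{\Pi(\gamma\mid y)}{\Pi(\gamma^*\mid y)}\ge\frac\Delta2-o(|\Delta|)-(\Lambda_{|\gamma_j|}-\Lambda_{m_j})-o(d\ell).
\tag{B.1}
$$

*Overfitted models.* Under $\theta[i-1]$, consider adding one pair so that a covariate moves from multiplicity $i-1$ to $i$. There are at least $pK/2$ choices if $i=1$, and at least $s_1(K-i+1)$ otherwise. In either case the logarithm of this number is at least $(1-o(1))\delta_i$.

For each choice, $\Delta$ is the square of a standard normal variable. The Schur complement of $\Gamma$ for two columns, given $S\supseteq B$, is
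$$
I+\frac{\psi}{1+\psi|S|}\mathbf 1\mathbf 1^\top=I+o(1).
$$
The normal variables thus have pairwise correlations $o(1)$. By Appendix B.1, the largest $\Delta/2$ is at least $(1-o(1))\delta_i$ with probability $1-o(1)$.

This event must intersect $\{\Pi(\gamma^*\mid y)>1/2\}$. Hence (B.1) forces the deterministic inequalities
$$
\Lambda_i-\Lambda_{i-1}\ge(1-o(1))\delta_i-o(\ell),\qquad i\le m .
\tag{B.2}
$$

*Underfitted models.* Now take $\theta[m]$ as the truth. Let $d=m$ if the second term attains the maximum in (4), as it does for $m=1$. Otherwise let $d=1$. Put
$$
x=\lambda_m-\lambda_{m-d},\qquad g=g_{m,d},\qquad T=T(x,g)=d\rho_m\ge2d\ell .
$$
Consider the sets $D$ that consist of $d$ activated pairs of one test covariate. They are disjoint, and there are $e^{(1-o(1))g}$ of them. Each has $\|\theta_D\|=a$, where $a^2=(1-\epsilon)T$. By (B.2), deleting one saves a cost of at least $x-o(T)$.

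In each data set $k\le m$, the true support $S$ has
$$
\Gamma_{SS}^{-1}=I-\frac{\psi}{1+\psi s'}\mathbf 1\mathbf 1^\top .
$$
The restriction of this matrix to the test covariates has eigenvalues in $[1-s_1/s',1]$. On the test pairs we can therefore write $\hat\theta=\theta+Z+Z'$, where $Z$ is standard normal and $Z'$ is centered Gaussian with covariance $o(1)$ in operator norm. A union bound gives $\max_D\|Z'_D\|=o(\sqrt T)$ with probability $1-o(1)$.

Deleting $D$ removes at most one column from each data set. It increases $Q$ by
$$
\sum_{(j,k)\in D}\frac{\hat\theta_{jk}^2}{\operatorname{Var}(\hat\theta_{jk})}=(1+o(1))\|\hat\theta_D\|^2 .
$$

Let $\alpha=\min\{1,\sqrt{g/x}\}$ and $v=\alpha a/(1+\alpha)$. Substitution, separately for $g\le x$ and $g>x$, gives
$$
\frac{v^2}2\le(1-\epsilon)g,\qquad \frac{v^2+(a-v)^2}2=(1-\epsilon)(x+g).
\tag{B.3}
$$
Call $D$ *weak* if the component of $Z_D$ along $\theta_D$ lies in $[-v-1,-v]$ and its orthogonal part has squared norm at most $2d$. These events are independent and have a common probability of at least $e^{-v^2/2-o(g)}$. By (B.3), the expected number of weak sets diverges. With probability $1-o(1)$, there are thus at least $e^{g-v^2/2-o(g)}$ of them.

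Each weak set has $\|\hat\theta_D\|^2\le(a-v)^2+o(T)$. By (B.1) and (B.3), the models obtained by deleting one weak set have total posterior odds at least
$$
\exp\Big\{x+g-\frac{v^2+(a-v)^2}2-o(T)\Big\}=\exp\{\epsilon(x+g)-o(T)\}.
$$
This diverges because $T\le4(x+g)$, which contradicts our supposition. ∎

## C Proofs for the Minimax Threshold

### C.1 Proof of Theorem 3

The selector does not depend on $s$, and $\rho_m^*$ increases with $s$. We may therefore take $s=\max\{2,|\gamma^*|\}$. Define
$$
h_{m,d}=d\log\{s(K-m+1)\}\quad(d<m),\qquad h_{m,m}=\log\{p\tbinom Km\}.
$$
Let $r=1/\epsilon$, $C_0=C_0(\epsilon,r)$ and $C_1=C_0+2$. Set
$$
\kappa_{m,d}=(1+\epsilon)h_{m,d}+(C_0+C_1)td .
$$
Since $g_{m,d}\le d\log(sm)$ and $g_{m,m}=\log s$, we have $T_\infty(h_{m,d},g_{m,d})\le d\rho_m^*$. By (A.1),
$$
T_r(\kappa_{m,d},g_{m,d})\le d\big\{(1+\epsilon)^2\rho_m^*+2(1+r)(C_0+C_1)t\big\}.
$$
Lemma 3 thus applies when $C$ is large enough. On its event, every $\gamma=\gamma(A,M)\ne\gamma^*$ satisfies
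$$
\frac{Q(\gamma)-Q(\gamma^*)}2>\kappa(M)-(1+\epsilon)H(A)-C_0tN .
\tag{C.1}
$$

By definition, $\operatorname{pen}(\gamma\mid\gamma^*)=(1+\epsilon)H(A)+C_1t\#A$. For the reverse penalty, consider a covariate with $m=m_j$ and $d=|M_j|\ge1$.

If $d<m$, then $\gamma_j\ne\emptyset$, so $q_j(\gamma)\le s+\#A$. Also,
$$
\binom{K-|\gamma_j|}d\le\binom{K-m+d}d\le(K-m+1)^d .
$$
If $d=m$, then $q_j(\gamma)\le p(1+\#A/s)$, and the binomial coefficient is at most $\binom Km$.

In both cases the logarithm in the penalty is at most $h_{m,d}+\#A/s$. There are at most $s$ such covariates, so
$$
\operatorname{pen}(\gamma^*\mid\gamma)\le\kappa(M)-C_0t\#M+2\#A .
$$
The right side of (C.1) is therefore at least $\operatorname{pen}(\gamma^*\mid\gamma)-\operatorname{pen}(\gamma\mid\gamma^*)$. Hence $\gamma^*$ defeats $\gamma$. ∎

### C.2 Proof of Theorem 4

We use the notation of Appendix B. We construct a finite family in $\Theta$ whose members have distinct supports. Maximum likelihood maximizes the average probability of identifying the true member. It therefore suffices to show that, uniformly over the family, some other member has larger likelihood with probability tending to one. We find it by exchanging the weakest signal for the strongest null, as Gao and Stoev (2020) and Butucea et al. (2023) do in sequence models.

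Let $a=a_m$ in case (i), and $a=\max\{a_m,a_{m'}\}$ in case (ii). Then $a\le\bar a$ and $a^2\le(1-\epsilon)\rho_m^*$.

*Removing the common factor.* Outside $B$, each member will have at most $s_0$ activated covariates, with entries in $[0,\bar a]$. On $B$, set
$$
\theta_{jk}=2\bar a-\frac1{s_0}\sum_{j'\notin B}\theta_{j'k}\in[\bar a,2\bar a].
$$
Up to a known vector, the mean of $y$ is then $\tilde X\theta_{B^c}$, where
$$
\tilde X_j^{(k)}=X_j^{(k)}-\frac1{s_0}\sum_{j'\in B}X_{j'}^{(k)} .
$$
Each such column has coefficients summing to zero, which removes the term $\psi\mathbf 1\mathbf 1^\top$ of $\Gamma$. By (5),
$$
\|\tilde Xv\|^2=(1+o(1))\|v\|^2
\tag{C.2}
$$
uniformly over vectors $v$ with at most two nonzero entries per data set.

For a set $D$ of pairs, put $\zeta(D)=\langle\xi,\tilde X\mathbf 1_D\rangle$. Suppose we move the value $a$ from $d$ pairs $D$ of one covariate to $d$ inactive pairs $D'$ of another. The log likelihood changes by
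$$
a\big\{\zeta(D')-\zeta(D)-(1+o(1))ad\big\}.
\tag{C.3}
$$
By (C.2) and Appendix B.1, the maxima of $\zeta(D')$ and $-\zeta(D)$ have variance $O(d)$. Their means are at least $1-o(1)$ times the corresponding means for independent standard normal entries.

*The second term in (6) is the larger.* Let the family consist of all signals with exactly $s_0$ activated covariates outside $B$, each equal to $a$ in some $m$ data sets. Take $d=m$.

There are $s_0$ disjoint choices of $D$. For $D'$, we may use any $m$ data sets and any of at least $p/2$ inactive covariates. By Lemma 4, with probability $1-o(1)$,
$$
\max_{D,D'}\{\zeta(D')-\zeta(D)\}\ge(1-o(1))\,m\sqrt{\rho_m^*}.
$$
Thus (C.3) is positive for some exchange.

*The first term in (6) is the larger.* Put $(m_0,d_0)=(m-1,0)$ in case (i), and $(m_0,d_0)=(0,\min\{m,m'\})$ in case (ii). Fix $2s_2$ covariates outside $B$, where $s_2=\lfloor s_0/2\rfloor$, and give each the value $\bar a$ in data sets $1,\dots,m_0$. Half of these covariates have $d_0+1$ further entries equal to $a$, and the other half have $d_0$. The family consists of all choices of the halves and of the positions of these entries.

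Moving one such entry from a covariate of the first kind to one of the second stays within the family. There are $s_2(d_0+1)$ choices of $D$ and $s_2(K-m_0-d_0)$ choices of $D'$. In both cases (i) and (ii),
$$
\sqrt{2\log\{s_2(d_0+1)\}}+\sqrt{2\log\{s_2(K-m_0-d_0)\}}\ge(1-o(1))\sqrt{\rho_m^*}.
$$
Hence (C.3), with $d=1$, is again positive for some exchange with probability $1-o(1)$. ∎

### C.3 Proof of Proposition 1

By (A.1), the ratio of the first terms in (4) and (6) lies in $[1,2]$. If $\log K=o(\log s)$, both terms equal $(8+o(1))\log s$.

For the second terms, note that
$$
\lambda_m=\log\{p\tbinom Km\}+(m-1)\log s+\log m! .
$$
In particular, $\rho_m\ge\rho_m^*$. Define $x,u,v\ge0$ by
$$
x=\frac{2\log\{p\binom Km\}}{m\rho_m^*},\qquad u^2=\frac{2\log s}{m\rho_m^*},\qquad x+v=\frac{2\lambda_m}{m\rho_m^*}.
$$
The second term of (4), divided by $\rho_m^*$, is $(\sqrt{x+v}+u)^2$. We also have $v+u^2\le2\log(sm)/\rho_m^*$.

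The two terms of (6) give $\sqrt v\le1-u$ and $\sqrt x\le1-u$. Therefore
$$
\sqrt{x+v}+u\le\sqrt2\,(1-u)+u\le\sqrt2 .
$$
If $\log K=o(\log s)$, then $\rho_m^*\ge8\log s$ gives $u\le1/2$ and $v\le1/4-u^2+o(1)$. In this case
$$
\sqrt{x+v}+u\le\sqrt{5/4-2u}+u+o(1)\le9/8+o(1).
$$

For sharpness, take $m=16$ and $\vartheta=1/49$ in (7). The two limits are $81/784$ and $64/784$. Finally, take $m=K\to\infty$ with $\log s=o(\log K)$ and $\log p=O(K)$. Then $\rho_K\sim4\log K$ and $\rho_K^*\sim2\log K$. ∎
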